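\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{THE MUSEUM PASS PROBLEM WITHOUT REVENUE ADDITIVITY}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'inez and S\'anchez-Soriano use revenue additivity to characterize the convex combinations of the uniform and Shapley rules in the museum pass problem. We derive additivity instead of assuming it, and we do so for one fixed set of pass holders. Our main axiom says that a museum's award does not depend on where its non-visitors go. Suppose that there are at least two pass holders, that each chooses a non-empty itinerary from a given menu, and that no museum is compulsory. Then this axiom, equal treatment of equals, anonymity, and order preservation with dummies characterize the convex combinations if and only if the disjointness graph of the menu has no bipartite component. When all non-empty itineraries are allowed and there are at least three museums, we describe all rules satisfying these axioms, and one further axiom on complete tours restores the characterization. For both characterizations we find the exact weights compatible with $\tau$-order preservation with dummies.
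\end{abstract}

\section{Introduction}

In the museum pass problem of \citet{GZ03}, several museums sell a joint pass and have to divide the proceeds, knowing which museums each buyer entered. The same question faces any subscription service that pays its suppliers according to use. Two answers stand out. The Shapley rule splits the price of each pass equally among the museums where it was used, and the uniform rule gives all museums the same amount.

\citet{BM15} characterized the Shapley rule by \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{dummy}, which denies any payment to a museum without visitors. \citet{MS23} relaxed the last axiom to \emph{order preservation with dummies}: such a museum may be paid, though not more than a visited one.\footnote{All references to numbered results of that paper, and all comments on them, concern the arXiv version.} They showed that each pass is then divided by some mixture of the uniform and Shapley rules (their Theorem 2). With \emph{pass holder anonymity} and \emph{independence of visits distribution} they obtained a single mixture $\beta R^U+(1-\beta)R^{Sh}$ (their Theorem 3).

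Revenue additivity does most of the work in these results, because it reduces every problem to problems with one pass holder. It also has a cost. It makes the award of an unvisited museum proportional to the number of passes sold. If that award may not exceed a fraction $\tau<1$ of the award of a visited museum, and populations can be arbitrarily large, then it must be zero (Remark \ref{rem:compare}). Additivity thus rules out the limited solidarity that the axioms were meant to allow.

We fix the set of pass holders, so that revenue additivity cannot even be stated. We require \emph{independence of non-visitors}: a museum is unaffected when someone who does not visit it rearranges her other visits. This is a consequence of revenue additivity and independence of visits distribution. We also let the pass come with a \emph{menu} of admissible itineraries, such as ``any three of ten museums'', in which no museum is compulsory. The outcome is governed by the graph that joins two itineraries when they are disjoint.

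Our main results are Theorems \ref{thm:dec} and \ref{thm:menu}. Suppose that there are at least two pass holders and that itineraries are non-empty. Then equal treatment of equals, independence of non-visitors, order preservation with dummies, and anonymity characterize the rules $\beta R^U+(1-\beta)R^{Sh}$, $\beta\in[0,1]$, \emph{if and only if no component of the graph is bipartite}. Without anonymity the Shapley rule acquires weights on pass holders, and the exact condition is that the graph be connected and not bipartite. For instance, if everyone visits exactly $k$ of the $m$ museums ($1\le k<m$), both characterizations hold precisely when $m\ge 2k+1$.

We then return to the two domains of \citet{MS23}. When every non-empty itinerary is admissible and $m\geq 3$, the same four axioms still force a combination of $R^U$ and $R^{Sh}$, but its coefficient may vary with the number of people who visit all the museums (Theorem \ref{thm:red}). One more consequence of the original axioms removes this dependence. We thereby obtain their one-parameter family from strictly weaker hypotheses, for each population separately, and we determine the exact range of $\beta$ for every $\tau$ (Theorem \ref{thm:redtau}). A separability condition for non-visitors similarly replaces revenue additivity in their characterizations of pass-by-pass mixtures, with the difference that individual coefficients may be negative (Theorems \ref{thm:red} and \ref{thm:enl}). Finally, on connected non-bipartite menus of non-empty itineraries, a rule that nearly satisfies our axioms is near the characterized family, with an error bound independent of the number of passes (Theorem \ref{thm:stab}).

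The two endpoints of the family were axiomatized by \citet{BS09}. Later work on Shapley-type rules for consortia of museums \citep{GMS26a} and for streaming platforms \citep{BM25,BM26} keeps additivity across buyers among the axioms. The idea of replacing additivity by an independence or monotonicity requirement comes from cooperative games, where it is due to \citet{Y85} for the Shapley value and to \citet{CH14} for its mixtures with equal division. We compare our results with theirs in the last section.

Section 2 sets up the model, Section 3 defines the rules, and Section 4 states the axioms. Section 5 contains the results and their proofs, and Section 6 concludes.

\section{Benchmark model}

We fix a set of \textbf{museums} $M=\{1,\dots,m\}$, a set of \textbf{pass holders} $N=\{1,\dots,n\}$ with $n\geq 1$, and a \textbf{pass price} $\pi>0$. An \textbf{itinerary} is a subset of $M$. A \textbf{menu} is a non-empty family $\cS$ of itineraries such that each museum is missing from at least one of them.

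A \textbf{problem} is a list $x=(x_a)_{a\in N}\in\cS^N$, where $x_a$ is the set of museums visited by $a$. Thus $x_a$ records row $a$ of the usual entrance matrix. A museum is \textbf{dummy} in $x$ if nobody visits it. For $B\subseteq N$, we write $x_B$ for the restriction of $x$ to $B$, and $S^B$ for the list in which all members of $B$ choose $S$. The problem $(S,x_{-a})$ is obtained from $x$ by giving $a$ the itinerary $S$.

In the terminology of \citet{MS23}, the \textbf{enlarged domain} $\mathcal D$ corresponds to the menu $2^M$, and the \textbf{reduced domain} $\overline{\mathcal D}$ to the menu $2^M\setminus\{\emptyset\}$ (for $m\ge2$). Here both are taken with $M$, $N$, and $\pi$ fixed.

A \textbf{rule} is a map $R:\cS^N\to\mathbb R^M_+$ with $\sum_{i\in M}R_i(x)=n\pi$ for all $x$. In the proofs we also use \textbf{signed rules}, which are maps $R:\cS^N\to\mathbb R^M$ whose total $\sum_{i\in M}R_i(x)$ does not depend on $x$. They form a vector space.

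The \textbf{disjointness graph} of $\cS$ has vertex set $\cS$, and $S$ and $T$ are adjacent if $S\cap T=\emptyset$. The empty itinerary, if present, carries a loop. We call the menu \textbf{connected} if this graph is connected. We call it \textbf{odd} if no component is bipartite, that is, if every component contains a closed walk of odd length.

\begin{example}\label{ex:menus}
Let $1\le k\le m-1$.
\begin{enumerate}[(i)]
\item A menu containing $\emptyset$ is connected and odd.
\item If $m\ge3$, the menu $\cS_{\le k}=\{S:1\le|S|\le k\}$ is connected and odd. The singletons are pairwise adjacent, and every itinerary is adjacent to a singleton.
\item The menu $\cS_k=\{S:|S|=k\}$, whose graph is the Kneser graph, is connected and odd if $m\ge2k+1$. Indeed, two itineraries that differ by one exchange have a common neighbor, so any two itineraries, including adjacent ones, are joined by a walk of even length. If $m\le2k$, each vertex has at most one neighbor and the menu is not odd.
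\item Place nine museums in a $3\times3$ array, and let the itineraries be the rows and the columns. The graph consists of two triangles, so this menu is odd and not connected.
\item The menu of $\overline{\mathcal D}$ is not odd, because the complete tour $M$ is an isolated vertex.
\end{enumerate}
\end{example}

\section{Allocation rules}

For $S\ne\emptyset$, let $\sigma(S)\in\mathbb R^M$ have coordinates $1/|S|$ on $S$ and $0$ elsewhere, and let $\sigma(\emptyset)=0$. We write $\one=(1,\dots,1)$ and $u=\sigma(M)=\one/m$. The first rule ignores the visits.

\medskip\noindent\textbf{Uniform rule}. $R^U(x)=n\pi u$.

\medskip The next two rules are defined when $\emptyset\notin\cS$. In the second of them, some pass holders may count more than others.

\medskip\noindent\textbf{Shapley rule}. $R^{Sh}(x)=\pi\sum_{a\in N}\sigma(x_a)$.

\medskip\noindent\textbf{Holder-weighted Shapley rule}. For $\omega\in\Omega=\{\omega\in\mathbb R^N_+:\sum_a\omega_a=n\}$,
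$$R^\omega(x)=\pi\sum_{a\in N}\omega_a\sigma(x_a).$$

The last rule, taken from \citet{MS23}, spreads the price of an unused pass over all the museums. Let $\eta(S)=\sigma(S)$ for $S\neq\emptyset$, and $\eta(\emptyset)=u$.

\medskip\noindent\textbf{Equal attribution rule}. $R^{EA}(x)=\pi\sum_{a\in N}\eta(x_a)$.

\medskip All these rules can be computed one pass at a time. In general, we call a signed rule \textbf{decomposable} if $R(x)=\sum_{a\in N}r_a(x_a)$ for some maps $r_a:\cS\to\mathbb R^M$.

\section{Properties}

The first four axioms appear in \citet{MS23}. Each axiom is required for all $x\in\cS^N$, and applies to signed rules as well.

\medskip\noindent\textbf{Equal treatment of equals}. If $i$ and $j$ have the same visitors in $x$, then $R_i(x)=R_j(x)$.

\medskip\noindent\textbf{Pass holder anonymity} (anonymity, for short). $R(x)$ does not change when the entries of $x$ are permuted.

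\medskip\noindent\textbf{Dummy}. If $i$ is dummy in $x$, then $R_i(x)=0$.

\medskip\noindent\textbf{$\tau$-order preservation with dummies} ($\tau\in[0,1]$). If $i$ is dummy in $x$ and $j$ is not, then $R_i(x)\le\tau R_j(x)$.

\medskip The case $\tau=1$ is called \textbf{order preservation with dummies}. For rules, dummy implies the $\tau$-version for every $\tau$, and each $\tau$-version implies the one with $\tau=1$.

We use three axioms in place of revenue additivity. According to the first, a museum has no stake in the choices of a person who stays away from it. The award of a museum may still be an arbitrary function of who its visitors are and of their itineraries.

\medskip\noindent\textbf{Independence of non-visitors}. For all $a\in N$, $S,T\in\cS$, and $i\notin S\cup T$,
$$R_i(S,x_{-a})=R_i(T,x_{-a}).$$

The second is weaker. It lets those choices matter, provided that their effect does not depend on the other pass holders.

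\medskip\noindent\textbf{Separability of non-visitors}. For all $a\in N$, $S,T\in\cS$, and $i\notin S\cup T$, the difference $R_i(S,x_{-a})-R_i(T,x_{-a})$ does not depend on $x_{-a}$.

\medskip The third is used only on $\overline{\mathcal D}$. If a person extends her itinerary to the complete tour, the museums she was already visiting are affected equally. This is a special case of the fairness principle of \citet{B01}.

\medskip\noindent\textbf{Equal impact of completion}. For all $a\in N$ and $i,j\in x_a$,
$$R_i(M,x_{-a})-R_i(x)=R_j(M,x_{-a})-R_j(x).$$

\begin{remark}\label{rem:weaker}
These axioms follow from those of \citet{MS23}, whose rules are defined for all populations. \emph{Revenue additivity} requires the allocation for the union of two disjoint populations to be the sum of their allocations. It gives $R(x)=\sum_a r_a(x_a)$, where $r_a$ is the rule for the population $\{a\}$, and hence separability of non-visitors. \emph{Independence of visits distribution} requires a museum that is dummy in two problems with the same population to receive the same award in both. Applied to each $r_a$, it gives independence of non-visitors. Likewise, equal treatment of equals for each $r_a$ gives equal impact of completion. There is no converse: the rules $\beta_nR^U+(1-\beta_n)R^{Sh}$, with $\beta_n\in[0,1]$ varying with $n$, satisfy our three axioms and violate revenue additivity.
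\end{remark}

\section{Results}

\subsection{Arbitrary menus}

We begin with two facts about odd menus.

\begin{lemma}\label{lem:avoid}
If $\cS$ is odd, then for all $i,j\in M$ there is $Z\in\cS$ containing neither $i$ nor $j$.
\end{lemma}

\begin{proof}
Otherwise, of any two disjoint itineraries exactly one contains $i$. Membership of $i$ then alternates along every walk, so all closed walks have even length.
\end{proof}

For a function $H$ on $\cS^A$, with $A$ finite, and for $x,y\in\cS^A$, define the mixed difference
$$\Delta H(x,y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}H(x_B,y_{A\setminus B}).$$
It vanishes identically if there is a coordinate on which $H$ does not depend.

\begin{lemma}\label{lem:vanish}
Let $\cS$ be odd and $|A|\ge2$. Suppose that $H:\cS^A\to\mathbb R$ satisfies $\Delta H\equiv0$, and that $H(x)=0$ whenever $\bigcap_{a\in A}x_a=\emptyset$. If $\cS$ is connected or $H$ is symmetric, then $H\equiv0$.
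\end{lemma}

\begin{proof}
Let $|A|=2$ and fix $Z\in\cS$. Since $\Delta H\equiv0$, we have $H(S,T)=f(S)+g(T)$, where
$$f(S)=H(S,Z)-\tfrac12H(Z,Z),\qquad g(T)=H(Z,T)-\tfrac12H(Z,Z).$$
For adjacent $S$ and $T$ we have $f(S)=-g(T)$ and $g(S)=-f(T)$. Hence $f(S)=-g(T)$ whenever $S$ and $T$ are joined by a walk of odd length. As $\cS$ is odd, this covers all $S$ and $T$ in the same component, including $S=T$. If $\cS$ is connected, we get $H\equiv0$. If $H$ is symmetric, then $f=g$, and the case $S=T$ gives $f\equiv0$.

For $|A|>2$ we use induction. Fix $a\in A$ and $S,T\in\cS$. The function $H(S,\cdot)-H(T,\cdot)$ on $\cS^{A\setminus\{a\}}$ satisfies the hypotheses, so it is zero. Thus $H(x)$ does not depend on $x_a$. Choose $b\neq a$ and replace $x_a$ by a neighbor of $x_b$, which exists because $\cS$ is odd. The intersection becomes empty, so $H(x)=0$.
\end{proof}

Our first theorem identifies the menus on which additivity across pass holders can be derived.

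\begin{theorem}\label{thm:dec}
Let $\cS$ be a menu.
\begin{enumerate}[(a)]
\item Let $\cS$ be odd, and let $R$ be a signed rule satisfying equal treatment of equals and separability of non-visitors. If $\cS$ is connected or $R$ is anonymous, then $R$ is decomposable.
\item Let $n\ge2$. If $\cS$ is not odd or not connected, some rule satisfies equal treatment of equals, independence of non-visitors, and dummy, and is not decomposable. If $\cS$ is not odd, this rule can be chosen anonymous.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $A\subseteq N$, $x,y\in\cS^A$, and $z\in\cS^{N\setminus A}$, let $\Delta_AR(x,y;z)$ be the mixed difference of $R(\cdot,z)$. By inclusion and exclusion, for $x,y\in\cS^N$,
$$R(x)=\sum_{A\subseteq N}\Delta_AR(x_A,y_A;y_{N\setminus A}).$$
Fixing $y$, we see that $R$ is decomposable if $\Delta_AR\equiv0$ whenever $|A|\ge2$.

Suppose instead that a largest set $A$ with $\Delta_AR\not\equiv0$ has $|A|\ge2$. Changing one coordinate $z_b$ changes $\Delta_AR(x,y;z)$ by a value of $\Delta_{A\cup\{b\}}R$, which is zero. We may therefore write $D(x,y)=\Delta_AR(x,y;z)$, for any $z$. We first observe that
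\begin{equation}\label{eq:zero}
D_i(x,y)=0\quad\text{if } i\notin x_a\cup y_a\text{ for some }a\in A.
\end{equation}
To see this, pair the terms $B$ and $B\cup\{a\}$ of the mixed difference, for $B\subseteq A\setminus\{a\}$. By \emph{separability of non-visitors}, each pair contributes the same number multiplied by $(-1)^{|B|}$. These contributions cancel because $A\setminus\{a\}\ne\emptyset$.

For each museum $i$, choose $Z_i\in\cS$ with $i\notin Z_i$, and define $h_i(x)=D_i(x,Z_i^A)$ for $x\in\cS^A$. By \eqref{eq:zero},
\begin{equation}\label{eq:support}
h_i(x)=0\quad\text{unless } i\in\textstyle\bigcap_{a\in A}x_a.
\end{equation}
The function $h_i$ is $R_i(\cdot,z)$ plus terms each of which ignores some coordinate. Hence $\Delta h_i=D_i$. Now let $Z\in\cS$ be \emph{any} itinerary without $i$. By \eqref{eq:support}, $\Delta h_i(x,Z^A)=h_i(x)$. Computing $D_i(x,Z^A)$ with $z=Z^{N\setminus A}$, we obtain
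\begin{equation}\label{eq:h}
h_i(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}R_i(x_B,Z^{N\setminus B}).
\end{equation}
If $i,j\in\bigcap_{a\in A}x_a$, Lemma \ref{lem:avoid} lets us use the same $Z$ for both. They then have the same visitors in every problem appearing in \eqref{eq:h}, and \emph{equal treatment of equals} gives $h_i(x)=h_j(x)$.

Let $H=\sum_{i\in M}h_i$. The total of $R$ is constant, so $\Delta H=\sum_iD_i\equiv0$. By \eqref{eq:support}, $H$ vanishes on lists with empty intersection. By \eqref{eq:h}, $H$ is symmetric if $R$ is anonymous. Lemma \ref{lem:vanish} yields $H\equiv0$. For $i\in\bigcap_ax_a$ we have $H(x)=|\bigcap_ax_a|\,h_i(x)$, so all the functions $h_i$ vanish. Thus $D\equiv0$, a contradiction.

\smallskip
(b) By Example \ref{ex:menus}(i), $\emptyset\notin\cS$. We define $f,g:\cS\to\{-1,0,1\}$ as follows. If $\cS$ is not odd, take a bipartite component, and let $f=g$ be $1$ on one side, $-1$ on the other, and $0$ outside the component. If $\cS$ is odd and not connected, let $f=-g$ be the indicator of one component. In both cases $f(S)+g(T)=0$ for disjoint $S$ and $T$, while $f(S_0)+g(T_0)\ne0$ for some $S_0,T_0\in\cS$. Put
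$$P(S,T)=\big(f(S)+g(T)\big)\sigma(S\cap T)-f(S)\sigma(S)-g(T)\sigma(T)$$
and
$$R(x)=R^{Sh}(x)+\varepsilon\sum_{a<b}P(x_a,x_b),\qquad\varepsilon=\frac{\pi}{2mn^2}.$$
The coordinates of $P(S,T)$ sum to zero, whether or not $S$ and $T$ meet. A dummy museum gets $0$. Any other museum gets at least $\pi/m$ from $R^{Sh}$, and $|P_i|\le4$, so its award is non-negative. Thus $R$ is a rule satisfying dummy. It clearly treats equals equally, and it is anonymous when $f=g$.

If $i\notin T$, then $P_i(S,T)=-f(S)\sigma_i(S)$, and if $i\notin S$, then $P_i(S,T)=-g(T)\sigma_i(T)$. This gives independence of non-visitors. Finally, $S_0$ and $T_0$ must meet. For $i\in S_0\cap T_0$ and $Z\in\cS$ with $i\notin Z$,
$$\Delta_{\{1,2\}}R_i\big((S_0,T_0),(Z,Z);z\big)=\varepsilon\,\frac{f(S_0)+g(T_0)}{|S_0\cap T_0|}\ne0,$$
so $R$ is not decomposable.
\end{proof}

Under independence of non-visitors, the decomposition takes a simple form.

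\begin{lemma}\label{lem:form}
Let $\cS$ be odd, and let $R$ be a signed rule satisfying equal treatment of equals and independence of non-visitors. If $\cS$ is connected or $R$ is anonymous, there are real numbers $c$ and $(w_a)_{a\in N}$ such that
\begin{equation}\label{eq:form}
R(x)=c\one+\sum_{a\in N}w_a\sigma(x_a)\quad\text{for all }x\in\cS^N.
\end{equation}
The $w_a$ can be taken equal if $R$ is anonymous, and zero if $\emptyset\in\cS$.
\end{lemma}

\begin{proof}
For $i\in M$, choose $Z\in\cS$ without $i$, and put $c_i=R_i(Z^N)$ and $p_{ai}(S)=R_i(S,Z^{N\setminus\{a\}})-c_i$. By \emph{independence of non-visitors}, these numbers do not depend on $Z$, and $p_{ai}(S)=0$ if $i\notin S$. By Theorem \ref{thm:dec}, $R$ is decomposable, so $R_i(x)=c_i+\sum_ap_{ai}(x_a)$.

Given $i$ and $j$, take $Z$ as in Lemma \ref{lem:avoid}. \emph{Equal treatment of equals} gives $c_i=c_j$, and $p_{ai}(S)=p_{aj}(S)$ if $i,j\in S$. Writing $c$ for the common value of the $c_i$ and $w_a(S)=\sum_ip_{ai}(S)$, we get $R(x)=c\one+\sum_aw_a(x_a)\sigma(x_a)$. The total $mc+\sum_aw_a(x_a)$ is constant, so each function $w_a$ is constant. If $\emptyset\in\cS$, this constant is $w_a(\emptyset)=0$. If $R$ is anonymous, $p_{ai}$ does not depend on $a$.
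\end{proof}

We can now give the characterization, together with the exact class of menus on which it holds.

\begin{theorem}\label{thm:menu}
Let $\cS$ be a menu with $\emptyset\notin\cS$, let $s=\max_{S\in\cS}|S|$, and let $\tau\in[0,1]$.
\begin{enumerate}[(a)]
\item If $\cS$ is odd, a rule satisfies equal treatment of equals, independence of non-visitors, $\tau$-order preservation with dummies, and anonymity if and only if
$$R=\beta R^U+(1-\beta)R^{Sh}\quad\text{with}\quad0\le\beta\le\frac{m\tau}{m\tau+ns(1-\tau)}.$$
\item If $\cS$ is odd and connected, a rule satisfies the first three of these axioms if and only if $R=\beta R^U+(1-\beta)R^\omega$ for some $\beta\in[0,1]$ and $\omega\in\Omega$ with
\begin{equation}\label{eq:range}
ns(1-\tau)\beta\le m\tau(1-\beta)\min_{a\in N}\omega_a.
\end{equation}
\item If $n\ge2$, the equivalence in (a) fails whenever $\cS$ is not odd, and the equivalence in (b) fails whenever $\cS$ is not odd or not connected.
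\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) is \eqref{eq:range} with all $\omega_a=1$, so we treat (a) and (b) together. The stated rules satisfy equal treatment of equals and independence of non-visitors, and those in (a) are anonymous. A dummy museum receives $\beta n\pi/m$, and any other museum receives at least $\beta n\pi/m+(1-\beta)\pi\min_a\omega_a/s$. Hence \eqref{eq:range} implies $\tau$-order preservation with dummies.

Conversely, let $R$ satisfy the axioms. It has the form \eqref{eq:form}, with $mc+\sum_aw_a=n\pi$, and with equal $w_a$ in case (a). Take $S\in\cS$ of size $s$. We have $S\ne M$, since $M$ would be an isolated vertex. Choose $j\in S$, $i\notin S$, and $Z\in\cS$ containing neither. In the problem $(S,Z^{N\setminus\{a\}})$, museum $i$ is dummy and receives $c$, while $j$ is not dummy and receives $c+w_a/s$. Non-negativity and \emph{$\tau$-order preservation with dummies} give
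$$0\le c\le\tau\Big(c+\frac{w_a}{s}\Big)\le c+\frac{w_a}{s}\quad\text{for every }a\in N.$$
Thus $w_a\ge0$ and $s(1-\tau)c\le\tau w_a$. Put $\beta=mc/(n\pi)\in[0,1]$. Put $\omega_a=w_a/((1-\beta)\pi)$ if $\beta<1$, and $\omega_a=1$ if $\beta=1$. Then $\omega\in\Omega$, $R=\beta R^U+(1-\beta)R^\omega$, and \eqref{eq:range} holds. In case (a), all $\omega_a$ equal $1$.

Part (c) follows from Theorem \ref{thm:dec}(b), because the rules listed in (a) and (b) are decomposable and dummy implies $\tau$-order preservation with dummies.
\end{proof}

For $\tau=1$, part (a) gives all the convex combinations of the uniform and Shapley rules. For $\tau=0$, it characterizes the Shapley rule.

\subsection{Reduced domain $\overline{\mathcal D}$}

On the reduced domain with $m\ge3$, the complete tour is the only obstacle to Theorem \ref{thm:menu}, and we can describe its effect exactly. Let $F(x)=\{a\in N:x_a=M\}$. We consider rules of the form
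\begin{equation}\label{eq:mix}
R(x)=\pi\sum_{a\in N}\big[\lambda_a(x)u+(1-\lambda_a(x))\sigma(x_a)\big]
=R^U(x)+\pi\sum_{a\in N}(1-\lambda_a(x))\big(\sigma(x_a)-u\big).
\end{equation}
The coefficient $\lambda_a(x)$ is irrelevant when $a\in F(x)$. Recall that rules are non-negative by definition; the statements below leave this restriction on the coefficients implicit.

\begin{theorem}\label{thm:red}
Let $m\ge3$, and let $R$ be a rule on $\overline{\mathcal D}$.
\begin{enumerate}[(a)]
\item $R$ satisfies equal treatment of equals, separability of non-visitors, and order preservation with dummies if and only if it has the form \eqref{eq:mix} with
$$\lambda_a(x)=\beta_a(x_a)+\gamma_a(F(x)),$$
where $\beta_a:2^M\setminus\{\emptyset\}\to(-\infty,1]$, $\gamma_a:2^N\to\mathbb R$, and $\gamma_a(\emptyset)=0$.
\item $R$ satisfies the axioms in (a) and equal impact of completion if and only if it has this form with all $\gamma_a\equiv0$.
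\item $R$ satisfies equal treatment of equals, independence of non-visitors, order preservation with dummies, and anonymity if and only if
$$R(x)=\theta_{|F(x)|}R^U(x)+\big(1-\theta_{|F(x)|}\big)R^{Sh}(x)$$
for some $\theta_0\in[0,1]$ and $\theta_1,\dots,\theta_n\in\mathbb R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check the axioms. Any rule of the form \eqref{eq:mix} treats equals equally. If $i$ is dummy in $x$, then $F(x)=\emptyset$ and
\begin{equation}\label{eq:gap}
R_j(x)-R_i(x)=\pi\sum_{a:\,j\in x_a}\frac{1-\lambda_a(x)}{|x_a|},
\end{equation}
which is non-negative in all three cases. A switch by $a$ from $T$ to $S$, with $i\notin S\cup T$, leaves $F(x)$ unchanged. It changes $R_i$ by $\pi(\beta_a(S)-\beta_a(T))/m$ in (a) and (b), and by $0$ in (c). In (b), completion by $a$ alters only her own term, which is constant on $x_a$ both before and after. The rules in (c) are anonymous.

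We prove the converses in three steps. Throughout, $i$, $j$, and $k$ denote distinct museums.

\emph{Step 1: independence.} Let $Q$ be a signed rule on $\overline{\mathcal D}$ with total $n\pi$ that satisfies equal treatment of equals and independence of non-visitors. For $F\subsetneq N$, the map $y\mapsto Q(M^F,y)$ is a signed rule for the population $N\setminus F$ and the menu $\cS_{\le m-1}$. It inherits both axioms, because the members of $F$ visit every museum. By Example \ref{ex:menus}(ii), Lemma \ref{lem:form} applies. Using the total to eliminate $c$, we find numbers $w_a(F)$ such that
\begin{equation}\label{eq:strata}
Q(x)=R^U(x)+\sum_{a\notin F(x)}w_a(F(x))\big(\sigma(x_a)-u\big).
\end{equation}
By equal treatment of equals, this also holds when $F(x)=N$. Set $w_a(F)=0$ for $a\in F$.

For $a\notin F$, the number $w_a(F)$ equals $Q_i-Q_j$ at the problem where $F$ chooses $M$, $a$ chooses $\{i\}$, and the others choose $\{k\}$. If $Q$ is anonymous, it therefore depends only on $|F|$. Taking $Q=R$ gives the formula in (c). A dummy museum receives $\theta_0n\pi/m$, so $\theta_0\ge0$, and \eqref{eq:gap} gives $\theta_0\le1$.

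\emph{Step 2: separability.} Let $R$ satisfy the axioms in (a), and put
$$\rho_a(S)=R(S,M^{N\setminus\{a\}})-n\pi u.$$
The coordinates of $\rho_a(S)$ sum to zero. By \emph{equal treatment of equals}, they are constant on $S$ and on $M\setminus S$. Hence $\rho_a(S)=\pi(1-\beta_a(S))(\sigma(S)-u)$ for some real $\beta_a(S)$. The signed rule
\begin{equation}\label{eq:Q}
Q(x)=R(x)-\sum_{a\in N}\rho_a(x_a)
\end{equation}
has total $n\pi$ and treats equals equally. For $i\notin S\cup T$, \emph{separability of non-visitors} gives
$$R_i(S,x_{-a})-R_i(T,x_{-a})=\rho_{a}(S)_i-\rho_{a}(T)_i,$$
so $Q$ satisfies independence of non-visitors. By \eqref{eq:strata}, $R$ has the form \eqref{eq:mix} with $\lambda_a(x)=\beta_a(x_a)+\gamma_a(F(x))$, where $\gamma_a=-w_a/\pi$. Moving a constant from $\gamma_a$ to $\beta_a$, we may assume $\gamma_a(\emptyset)=0$. We may then reset the irrelevant value $\beta_a(M)$ to $0$.

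For $S\ne M$, take $j\in S$ and $i\notin S$. \emph{Order preservation with dummies} and \eqref{eq:gap}, at the problem $(S,\{k\}^{N\setminus\{a\}})$, give $\beta_a(S)\le1$. This proves (a).

\emph{Step 3: completion.} Let $a$ and $b$ be distinct pass holders outside a set $F\subseteq N$. Let $x$ be the problem where $F$ chooses $M$, $a$ chooses $\{i,j\}$, $b$ chooses $\{i\}$, and the others choose $\{k\}$. Let $x'=(M,x_{-a})$. For any rule of the form \eqref{eq:mix}, $R_i-R_j$ equals $\pi(1-\lambda_b(x))$ at $x$ and $\pi(1-\lambda_b(x'))$ at $x'$. Thus \emph{equal impact of completion} implies
\begin{equation}\label{eq:link}
\lambda_b(x)=\lambda_b(x').
\end{equation}
For the representation in (a), this says $\gamma_b(F)=\gamma_b(F\cup\{a\})$. By induction, $\gamma_b(F)=0$ whenever $b\notin F$. The other values of $\gamma_b$ are irrelevant, which proves (b).
\end{proof}

Part (b) is the formula in Theorem 2 of \citet{MS23}, except that $\beta_a(S)$ may be negative when the other passes make up the deficit. Under revenue additivity this is excluded by non-negativity in the problems with one pass holder. Our next theorem strengthens their Theorems 3 and 4.

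\begin{theorem}\label{thm:redtau}
Let $m\ge3$ and $\tau\in[0,1]$. A rule on $\overline{\mathcal D}$ satisfies equal treatment of equals, independence of non-visitors, equal impact of completion, anonymity, and $\tau$-order preservation with dummies if and only if
$$R=\beta R^U+(1-\beta)R^{Sh}\quad\text{with}\quad0\le\beta\le\frac{m\tau}{m\tau+n(m-1)(1-\tau)}.$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm:red}, every convex combination of $R^U$ and $R^{Sh}$ satisfies the first four axioms. All problems with a dummy museum belong to $(\cS_{\le m-1})^N$. So, by Theorem \ref{thm:menu}(a) with $s=m-1$, the combination satisfies the fifth axiom exactly when $\beta$ is in the stated range.

Conversely, a rule satisfying the five axioms has the form in Theorem \ref{thm:red}(c). By \eqref{eq:link}, $\theta_0=\dots=\theta_{n-1}$, and $\theta_n$ is irrelevant. The rule is therefore a convex combination with $\beta=\theta_0$, and the first paragraph gives the range.
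\end{proof}

\begin{remark}
For $n\ge2$ and every $\tau$, no axiom can be omitted from Theorem \ref{thm:redtau}. Each of the following rules violates only the axiom named.
\begin{itemize}
\item \emph{Equal treatment of equals.} Fix a probability vector $v\ne u$ on $M$. A pass used on $S$ pays $\pi\big(v_i+(1-\sum_{j\in S}v_j)/|S|\big)$ to each $i\in S$, and nothing to the other museums.
\item \emph{Independence of non-visitors.} If all itineraries in $x$ are singletons, give $n\pi$ to the visited museum with the smallest index. Otherwise use $R^{Sh}$.
\item \emph{Equal impact of completion.} Use $R^{Sh}$ if $F(x)=\emptyset$, and $R^U$ otherwise.
\item \emph{Anonymity.} Use $R^\omega$ with unequal weights.
\item \emph{$\tau$-order preservation with dummies.} Use $\beta R^U+(1-\beta)R^{Sh}$ with $\beta=m/(m-1)$.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:compare}
We compare Theorem \ref{thm:redtau} with \citet{MS23}.
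\begin{itemize}
\item For $m\ge3$ it implies their Theorem 3. By Remark \ref{rem:weaker}, their axioms give a coefficient $\beta_N$ for each population $N$. Let $a\in N$ choose $\{i\}$ and the others $\{k\}$. Revenue additivity, applied to $R_i-R_j$ for a third museum $j$, gives $\beta_N=\beta_{\{a\}}$. Hence all the coefficients coincide.
\item The restriction $m\ge3$ is needed with their axioms too. For $m=2$, independence of visits distribution is vacuous, and an additive rule may use different coefficients for the itineraries $\{1\}$ and $\{2\}$.
\item Their Theorem 4 states the bound $\tau/(\tau+n(1-\tau))$. For given $n$ and $0<\tau<1$, this is smaller than the exact bound. The extreme case in their argument involves a complete tour, and then no museum is dummy. For $m=3$, $n=2$, and $\tau=1/2$, the two bounds are $1/3$ and $3/7$.
\item For $\tau<1$, both bounds tend to $0$ as $n$ grows. Revenue additivity over arbitrarily large populations therefore leaves only the Shapley rule. Our axioms allow $\beta>0$ for every $n$ whenever $\tau>0$.
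\end{itemize}
\end{remark}

\subsection{Enlarged domain $\mathcal D$}

When passes may go unused, the menu is connected and odd, and no axiom on complete tours is needed.

\begin{theorem}\label{thm:enl}
Let $R$ be a rule on $\mathcal D$.
\begin{enumerate}[(a)]
\item $R$ satisfies equal treatment of equals, separability of non-visitors, and order preservation with dummies if and only if there are maps $\beta_a:2^M\to(-\infty,1]$ such that
$$R(x)=\pi\sum_{a\in N}\big[\beta_a(x_a)u+(1-\beta_a(x_a))\eta(x_a)\big].$$
\item $R$ satisfies equal treatment of equals and independence of non-visitors if and only if $R=R^U$.
\end{enumerate}
\end{theorem}

\begin{proof}
The rules in (a) are decomposable, treat equals equally, and satisfy \eqref{eq:gap} with $\lambda_a(x)=\beta_a(x_a)$. Hence they satisfy the three axioms. The uniform rule satisfies the axioms in (b), and the converse in (b) is Lemma \ref{lem:form} with $\emptyset\in\cS$.

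For the converse in (a), define $\rho_a$ and $Q$ as in \eqref{eq:Q}, now for all itineraries. As before, $Q$ has total $n\pi$ and satisfies equal treatment of equals and independence of non-visitors. By Lemma \ref{lem:form}, $Q=R^U$. Equal treatment of equals gives $\rho_a(\emptyset)=\rho_a(M)=0$. We can therefore write $\rho_a(S)=\pi(1-\beta_a(S))(\eta(S)-u)$ for all $S$, with $\beta_a(\emptyset)=\beta_a(M)=0$, and the formula follows. For any other $S$, order preservation with dummies at $(S,\emptyset^{N\setminus\{a\}})$ gives $\beta_a(S)\le1$.
\end{proof}

The two parts are the fixed-population counterparts of Theorems 5 and 6 of \citet{MS23}. For $m\ge2$, both axioms in (b) are needed: $R^{EA}$ satisfies only the first, and the rule that always gives everything to museum $1$ satisfies only the second.

\subsection{Approximate axioms}

Rounding and minor contractual adjustments may prevent a rule from satisfying the axioms exactly. For $\delta\ge0$, consider the following relaxations.
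\begin{enumerate}[(i)]
\item $|R_i(x)-R_j(x)|\le\delta$ if $i$ and $j$ have the same visitors in $x$.
\item $|R_i(x)-R_i(y)|\le\delta$ if $i\notin x_a\cup y_a$ for every $a$ with $x_a\ne y_a$.
\item $R_i(x)\le R_j(x)+\delta$ if $i$ is dummy in $x$ and $j$ is not.
\end{enumerate}
Condition (ii) bounds the joint influence of all the non-visitors of a museum. We show that the errors do not accumulate as more passes are sold.

We use the theorem of \citet{KR83} in the following form. If $N$ is finite and $v:2^N\to\mathbb R$ satisfies $v(\emptyset)=0$ and $|v(A\cup B)-v(A)-v(B)|\le\varepsilon$ for all disjoint $A$ and $B$, then there is $\mu\in\mathbb R^N$ with $|v(A)-\sum_{a\in A}\mu_a|\le45\varepsilon$ for all $A\subseteq N$.

\begin{theorem}\label{thm:stab}
Let $\cS$ be an odd and connected menu with $\emptyset\notin\cS$. There is a constant $K$, depending only on $M$ and $\cS$, with the following property. For all $n$, $\pi$, and $\delta$, and every rule $R$ satisfying (i)--(iii), there are $\beta\in[0,1]$ and $\omega\in\Omega$ such that
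$$\big|R_i(x)-\beta R^U_i(x)-(1-\beta)R^\omega_i(x)\big|\le K\delta\quad\text{for all }x\in\cS^N\text{ and }i\in M.$$
If $R$ is anonymous, $R^\omega$ can be replaced by $R^{Sh}$.
\end{theorem}

\begin{proof}
We write $O(\delta)$ for a number or vector bounded by $\delta$ times a constant that depends only on $M$ and $\cS$. Let $q=\max\{3,|\cS|\}$. The signed rules for $q$ pass holders form a finite-dimensional space, on which the least $\delta$ satisfying (i) and (ii) is a seminorm. By Lemma \ref{lem:form}, its kernel consists of the maps \eqref{eq:form}. All norms on the quotient by this kernel are equivalent. Hence any signed rule for $q$ pass holders that satisfies (i) and (ii) is within $O(\delta)$ of such a map.

Partition $N$ into blocks $A_1,\dots,A_q$, possibly empty, and let each block act as one pass holder. The resulting signed rule satisfies (i) and (ii). So there are $c,w_1,\dots,w_q$, depending on the partition, with
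\begin{equation}\label{eq:blocks}
R\big(y_1^{A_1},\dots,y_q^{A_q}\big)=c\one+\sum_{l=1}^qw_l\sigma(y_l)+O(\delta)\quad\text{for all }y\in\cS^q.
\end{equation}
As in the proof of Theorem \ref{thm:menu}, fix $S\in\cS$, $j\in S$, $i\notin S$, and $Z\in\cS$ containing neither $i$ nor $j$. Define
$$c_0=R_j(Z^N)\ge0,\qquad v(A)=|S|\big(R_j(S^A,Z^{N\setminus A})-c_0\big).$$
Coordinate $j$ of \eqref{eq:blocks}, with $y\in\{S,Z\}^q$, shows that for every partition
\begin{equation}\label{eq:coef}
c=c_0+O(\delta),\qquad\sum_{l\in L}w_l=v\Big(\bigcup_{l\in L}A_l\Big)+O(\delta)\quad\text{for all }L\subseteq\{1,\dots,q\}.
\end{equation}
Since $q\ge3$, any two disjoint sets $A$ and $B$ are blocks of some partition, and so $v(A\cup B)=v(A)+v(B)+O(\delta)$. The Kalton--Roberts theorem gives $\mu\in\mathbb R^N$ with $v(A)=\sum_{a\in A}\mu_a+O(\delta)$ for all $A$.

For $A\ne\emptyset$, conditions (iii), (ii), and (i), in this order, give
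$$R_j(S^A,Z^{N\setminus A})\ge R_i(S^A,Z^{N\setminus A})-\delta\ge R_i(Z^N)-2\delta\ge c_0-3\delta.$$
Thus $v\ge-3m\delta$. Taking $A=\{a:\mu_a<0\}$, we see that the negative entries of $\mu$ sum to $O(\delta)$. We may therefore replace them by zero and assume $\mu\ge0$.

Given any problem $x$, group the pass holders by itinerary. Then \eqref{eq:blocks} and \eqref{eq:coef} yield
$$R(x)=P(x)+O(\delta),\qquad\text{where }P(x)=c_0\one+\sum_{a\in N}\mu_a\sigma(x_a).$$
The map $P$ is non-negative and has constant total $t=n\pi+O(\delta)$. If $t=0$, then $n\pi=O(\delta)$ and $R^U$ is close enough. Otherwise $(n\pi/t)P$ differs from $P$ by at most $|n\pi-t|$ in each coordinate, and it has the form $\beta R^U+(1-\beta)R^\omega$ with $\beta\in[0,1]$ and $\omega\in\Omega$. If $R$ is anonymous, averaging the estimate over all permutations of $N$ replaces $R^\omega$ by $R^{Sh}$.
\end{proof}

\section{Conclusions}

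The compromises between the uniform and Shapley rules can be justified within a single population of pass holders. Given equal treatment of equals and separability of non-visitors, the need to balance the budget forces a rule to be additive across passes, provided that the disjointness graph of the menu is connected and not bipartite. For anonymous rules it is enough that no component be bipartite. With two or more pass holders, neither condition can be weakened. The design of the pass thus matters: the characterization holds if everyone visits two of five museums, and fails if everyone visits two of four.

For TU-games, these compromises are the egalitarian Shapley values of \citet{J96}. \citet{BFJ13} characterized them using linearity and weak monotonicity, and \citet{CH14} removed linearity for three or more players. Independence of non-visitors is a counterpart of the invariance implied by weak monotonicity. It is closest to the \emph{null player neutrality} of \citet{GMS26b}, who combine that axiom with linearity to characterize the affine combinations of the two values. These results concern the vector space of all games, whereas the museum problems with a given population form a finite set. Theorems \ref{thm:menu}(c) and \ref{thm:red}(c) show that the characterization can fail on such a set. Our axiom also differs from \emph{independence of external visitors}, discussed by \citet{MS23}. That property protects a museum from any effect of the arrival of a new non-visitor, and so excludes every $\beta>0$.

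There is also a connection with opinion pooling. When all itineraries are singletons, Lemma \ref{lem:form} is a discrete form of the classical fact that coordinatewise aggregation of distributions on at least three points is linear \citep{AW80,M81}. Our question about menus is in the spirit of \citet{DL17}, who ask on which agendas of events independence forces linear pooling. In those models each coordinate of the output depends only on the same coordinate of the inputs. Here an award may depend on the entire itineraries of all the museum's visitors, and Lemma \ref{lem:vanish} is what rules out interactions among them.

Two questions remain. Apart from the reduced domain, we have not described all the rules that satisfy the axioms on menus with a bipartite component. Nor have we estimated how the constant in Theorem \ref{thm:stab} grows with the number of museums.

\end{document}
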